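# Sharp Limits for the Iterative Bregman Inversion of Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Benning proved that variational regularisation with a Bregman loss inverts a single-layer perceptron with norm error $O(\sqrt\delta)$, for a quadratic regulariser and under a source condition. They left the analysis of iterative regularisation open. We determine how much of this rate survives for the Landweber iteration on the same loss, in Hilbert space, with constant step size and zero initial guess. For the leaky ReLU with slope $a\in(0,1)$, let $\beta(a)$ be the best Hölder exponent that optimal stopping guarantees for all perceptrons under the source condition. We prove that
$$\beta(a)=\frac{2\pi^2+o(1)}{\log^2(1/a)}\qquad\text{as }a\to0 .$$
The error estimate behind this formula holds for every $a$-strongly monotone proximal activation. We also show that $0<\beta(a)<\frac12$ for all $a\in(0,1)$, and that the deficit has exact order $(1-a)^2$ as $a\to1$. For ReLU, softplus, ELU, sigmoid and tanh, the same construction gives perceptrons on which the variational method attains its rate while the iterates stay away from the solution.

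**Keywords:** inverse problems, iterative regularisation, Landweber iteration, Bregman distance, perceptron, source condition, lower bounds

## 1 Introduction

Estimating the input of a neural network from a noisy output is a nonlinear and potentially ill-posed inverse problem. For a single layer with a proximal activation, Wang and Benning (2023) replace the least-squares misfit by a convex Bregman loss. They derive error estimates for the resulting variational regularisation without assuming differentiability or a tangential cone condition (see also Wang et al., 2025). Their experiments use Landweber regularisation as a baseline, and their outlook lists the convergence analysis of iterative regularisation as an open problem.

The most direct iterative method is gradient descent on the Bregman loss, stopped early. It is their primal-dual algorithm with the regulariser switched off. In learning theory the loss is called the matching loss (Auer et al., 1995) and the iteration is called GLMtron (Kakade et al., 2011). For linear problems, this iteration and Tikhonov regularisation both have error $O(\sqrt\delta)$ under the standard source condition (Engl et al., 1996). Since the Bregman loss is convex and smooth, one may expect the same for perceptrons.

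The existing theory does not decide this. Rates for nonlinear Landweber iterations have been derived from factorisations $F'(x)=Q_xF'(x^\dagger)$ with $Q_x$ tending to the identity (Hanke et al., 1995; Jin, 2024), which generally fail at the kink of an activation. Kindermann (2017) and Clason and Nhu (2019) prove norm convergence under weaker assumptions, but without rates. Vardi and Shamir (2021) show that least-squares gradient flow for a ReLU neuron can miss the minimal-norm solution. For general convex functions, gradient methods may converge only weakly (Baillon, 1978; Hundal, 2004; Bauschke and Tung, 2026). We are not aware of an earlier determination of the rate for bi-Lipschitz activations, where norm convergence holds.

This work makes three contributions.

1. We prove a dimension-free error estimate whose exponent is asymptotically $2\pi^2/\log^2(1/a)$ for $a$-strongly monotone proximal activations.
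2. We construct leaky ReLU perceptrons that attain this exponent asymptotically, including the constant $2\pi^2$. The construction also rules out norm convergence for the usual saturating activations. Its trajectory follows the spiral of Hundal (2004). The new elements are its speed and its realisation by neurons with a prescribed activation.
3. We show that the leaky ReLU loses part of the exponent for every $a\in(0,1)$, and we find the order of this loss as $a\to1$.

Section 2 introduces the model and the main result. Section 3 contains the error estimates, Section 4 the lower bounds, and Section 5 a short outlook.

## 2 Iterative inversion of perceptrons

Let $X$ be a real Hilbert space and let $Y=L^2(\nu)$ for a finite measure $\nu$, whose points we call neurons. A *perceptron* is a map $x\mapsto\sigma(Wx+b)$ with linear $W\colon X\to Y$, $\|W\|\le1$, $b\in Y$ and $\sigma=\operatorname{prox}_\Psi$. Here $\Psi$ is proper, convex and lower semi-continuous on $Y$. Every non-decreasing 1-Lipschitz function, applied pointwise, is such a proximal map. Our main example is the leaky ReLU $\sigma_a(z)=\max(z,az)$.

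With $\Phi=\frac12\|\cdot\|^2+\Psi$, the Bregman loss of Wang and Benning (2023) is
$$B_\Psi(y,z)=\Phi(y)+\Phi^*(z)-\langle y,z\rangle .$$
It satisfies $B_\Psi(y,z)\ge\frac12\|\sigma(z)-y\|^2$, and its gradient in $z$ is $\sigma(z)-y$. Let $z^\dagger=Wx^\dagger+b$ and $y=\sigma(z^\dagger)$. For data $y^\delta$ we study
$$x^\delta_{k+1}=x^\delta_k-W^*\big(\sigma(Wx^\delta_k+b)-y^\delta\big),\qquad x^\delta_0=0. \tag{1}$$
Any constant step size up to $\|W\|^{-2}$ reduces to (1) by rescaling $x$. We write $x_k$ for the iterates with exact data. For the regulariser $\frac12\|\cdot\|^2$, the source condition reads
$$x^\dagger=W^*v\quad\text{for some }v\in Y. \tag{SC}$$

**Remark 1 (the variational benchmark).** Assume (SC), and assume that on each bounded set of $x$ there is $C_0$ with
$$|\langle v,W(x-x^\dagger)\rangle|\le C_0\|\sigma(Wx+b)-y\| . \tag{2}$$
For $\sigma_a$ this holds with $C_0=\|v\|/a$. Let $B_\Psi(y^\delta,z^\dagger)\le\delta^2\le1$, and let $\hat x$ minimise $B_\Psi(y^\delta,Wx+b)+\frac\delta2\|x\|^2$. Comparison with $x^\dagger$ bounds $\hat x$. With $s=\|\sigma(W\hat x+b)-y^\delta\|$, it also gives
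$$\tfrac12s^2+\tfrac\delta2\|\hat x-x^\dagger\|^2\le\delta^2+\delta C_0(s+\sqrt2\,\delta).$$
Hence $\|\hat x-x^\dagger\|\le(C_0+\sqrt2)\sqrt\delta$, which is the rate of Wang and Benning.

For $\sigma_a$, the loss $B_\Psi(y^\delta,z^\dagger)$ lies between $\frac12\|y^\delta-y\|^2$ and $\frac1{2a}\|y^\delta-y\|^2$, so we may measure the noise in norm. The following definition grants the iteration the best possible stopping index.

**Definition 1.** For $a\in(0,1)$, let $\beta(a)$ be the supremum of all $\beta\ge0$ such that
$$\sup_{\|y^\delta-y\|\le\delta}\ \inf_{k\ge0}\|x_k^\delta-x^\dagger\|=O(\delta^\beta)\qquad(\delta\to0)$$
for every perceptron with activation $\sigma_a$ and every $x^\dagger$ satisfying (SC).

**Theorem 1.** *We have $0<\beta(a)<\frac12$ for all $a\in(0,1)$, and*
$$\lim_{a\to0}\beta(a)\log^2(1/a)=2\pi^2 .$$
*Moreover, there is an absolute constant $c>0$ such that $c(1-a)^2\le\frac12-\beta(a)\le\frac12(1-a)^2$ for $a\in[\frac12,1)$.*

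The proof is completed at the end of Section 4.

## 3 Convergence analysis and error estimates

### 3.1 Basic estimates

We use the notation
$$e_k=x_k-x^\dagger,\quad h_k=We_k,\quad r_k=\sigma(z^\dagger+h_k)-y,\quad f_k=B_\Psi(y,z^\dagger+h_k).$$
Then $e_{k+1}=Te_k$, where $Te=e-W^*(\sigma(z^\dagger+We)-y)$. Under (SC),
$$e_k=W^*u_k\quad\text{with}\quad u_k=-v-\sum_{i<k}r_i .$$
An auxiliary sequence of this kind is also used by Jin (2024).

We call $\sigma$ *$a$-strongly monotone* if $\langle\sigma(z)-\sigma(z'),z-z'\rangle\ge a\|z-z'\|^2$ for all $z,z'$. We need two standard facts (Bauschke and Combettes, 2017, Theorem 18.15). First, $I-\sigma$ is then $(1-a)$-Lipschitz. Second, a convex function $G$ with 1-Lipschitz gradient satisfies
$$G(h')\ge G(h)+\langle\nabla G(h),h'-h\rangle+\tfrac12\|\nabla G(h')-\nabla G(h)\|^2. \tag{3}$$

**Lemma 1.** *The map $T$ is non-expansive, and*
$$\|r_k\|^2\le2f_k,\qquad \|e_{k+1}\|^2\le\|e_k\|^2-2f_k,\qquad \|e_{k+2}-e_{k+1}\|^2\le f_k-f_{k+1}. \tag{4}$$
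*If $\sigma$ is $a$-strongly monotone, then $2f_k\ge a\|h_k\|^2$ and, for all $e,e'\in X$ and $\zeta\in Y$,*
$$\|Te-Te'+W^*\zeta\|^2\le\|e-e'\|^2-a\|W(e-e')\|^2+\|\zeta\|^2/a. \tag{5}$$

*Proof.* Put $h=W(e-e')$ and $s=\sigma(z^\dagger+We)-\sigma(z^\dagger+We')$. Since $\|W\|\le1$, the left-hand side of (5) is at most
$$\|e-e'\|^2-\|h\|^2+\|h-s+\zeta\|^2 .$$
We always have $\|h-s\|\le\|h\|$, so $T$ is non-expansive. In the strongly monotone case $\|h-s\|\le(1-a)\|h\|$, and convexity of the square bounds the last term by $(1-a)\|h\|^2+\|\zeta\|^2/a$. This is (5).

Now apply (3) to $G=B_\Psi(y,z^\dagger+\cdot)$, which vanishes at $0$ together with its gradient. The pair $(h,h')=(0,h_k)$ gives the first estimate in (4). The pair $(h_k,0)$ gives $\langle r_k,h_k\rangle\ge f_k+\frac12\|r_k\|^2$, and hence the second. The pair $(h_{k+1},h_k)$ gives
$$f_k-f_{k+1}\ge\tfrac12\|W^*r_k\|^2+\tfrac12\|W^*r_{k+1}\|^2 .$$
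The third estimate follows, because non-expansiveness implies $\|W^*r_{k+1}\|\le\|W^*r_k\|$. Finally, $2f_k\ge a\|h_k\|^2$ is the strong convexity of $G$. ∎

Let $\theta(a)$ be the supremum of all $\theta\ge0$ such that $\|e_k\|^2=O(k^{-\theta})$ for every perceptron with activation $\sigma_a$ and every $x^\dagger$ satisfying (SC). The next lemma reduces Theorem 1 to exact data.

**Lemma 2.** *We have $\beta(a)=\theta(a)/(1+\theta(a))$.*

*Proof.* By (5), $\|x_k^\delta-x_k\|^2\le k\delta^2/a$. If $\|e_k\|^2=O(k^{-\theta})$, then stopping at $k=\lceil\delta^{-2/(1+\theta)}\rceil$ gives the error $O(\delta^{\theta/(1+\theta)})$.

Conversely, let $\theta>\theta(a)$. Since $\|e_k\|$ is non-increasing, there is an example with $\|e_{2^n}\|\ge2^{-n\theta/2}$ for infinitely many $n$. Append to it, as a direct summand, the inclusion of $\ell^2$ into $L^2(\mathbb N)$ with weights $2^{-n}$, with zero bias and zero solution.

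For such an $n$, put $\delta=2^{-n(1+\theta)/2}$ and perturb only the $n$-th new neuron, by $\delta2^{n/2}$. The corresponding coordinate of $x^\delta_k$ is $\delta2^{n/2}(1-(1-2^{-n})^k)$. For $k\ge2^n$ it is at least $\frac122^{-n\theta/2}$. For $k\le2^n$ the original summand has error at least $2^{-n\theta/2}$. Thus every iterate has error at least $\frac12\delta^{\theta/(1+\theta)}$. ∎

### 3.2 Error estimates

The first estimate below rests on the observation that $e_k$ and $e_l$ are almost orthogonal once $l\gg k/a$. The error therefore has to keep turning, and turning dissipates its norm. The cheapest way to turn is determined by an inequality of Fejér (1916): if $1+\sum_{l=1}^{N-1}\alpha_l\cos l\omega\ge0$ for all real $\omega$, then
$$|\alpha_1|\le2\cos\frac{\pi}{N+1}. \tag{6}$$

**Theorem 2.** *Let $\sigma$ be an $a$-strongly monotone proximal map and assume (SC).*

*(i) For every $c_0\in(0,2\pi^2)$ there is $a_0>0$, depending only on $c_0$, such that for $0<a\le a_0$ and all $k\ge1$,*
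$$\|x_k-x^\dagger\|^2\le4\|v\|^2\,k^{-c_0/\log^2(1/a)} .$$

*(ii) For every $a\in(0,1]$ and all $k\ge1$, with $c_a=(1-a)^2/a$,*
$$\|x_k-x^\dagger\|^2\le\tfrac12\exp(c_a)\|v\|^2\,k^{-1+c_a/2}.$$

*Proof.* (i) Normalise $\|v\|=1$ and put $V_k=\frac12\|e_k\|^2+kf_{k-1}$ for $k\ge1$. From (4) we obtain $V_1\le\frac12$ and
$$V_k-V_{k+1}\ge k\|e_{k+1}-e_k\|^2,\qquad V_k\le\frac{k}{k-m}\cdot\frac{\|e_m\|^2}2\quad(m<k). \tag{7}$$
The second inequality uses $\frac12\|e_k\|^2+(k-m)f_{k-1}\le\frac12\|e_m\|^2$.

Since $c_0<2\pi^2$, we can fix integers $J>N\ge2$ with
$$\frac{c_0}{2(N-1)^2}<2-2\cos\frac\pi{N+1}-\frac2J. \tag{8}$$
Put $\theta=c_0/\log^2(1/a)$ and $t=\lceil a^{-1/(N-1)}\rceil$. As $a\to0$,
$$t^\theta\to1,\qquad at^N\to\infty,\qquad \theta\log^2t\to c_0/(N-1)^2 .$$
We claim that, for small $a$, $V_{t^j}\le t^{-\theta j}$ for all $j\ge0$. This implies $\|e_k\|^2\le2t^\theta k^{-\theta}$ and hence (i).

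Suppose that the claim fails for a sequence of examples with $a\to0$. It holds for $j\le J$ once $t^{\theta J}\le2$, so we can write the first violating index as $j+J$ with $j\ge1$. With $A=t^{-\theta j}$, monotonicity of $V_k$ gives
$$At^{-\theta J}<V_{t^{j+i}}\le A\qquad(0\le i\le J).$$
Define $\hat e_i=e_{t^{j+i}}/\sqrt{2A}$ for $0\le i<J$. Then $\|\hat e_i\|\le1$, and the second inequality in (7) gives $\|\hat e_i\|\to1$.

The first inequality in (7), the Cauchy–Schwarz inequality and $\sum_{m\le k<tm}1/k\le1+\log t$ give
$$\sum_{i=0}^{J-2}\|\hat e_{i+1}-\hat e_i\|^2\le\frac{1+\log t}2\,(1-t^{-\theta J})\le\frac{c_0J}{2(N-1)^2}+o(1). \tag{9}$$

For $1\le m<t^{j+J}$ and small $a$, we have $V_m\le2m^{-\theta}$, and so $f_{m-1}\le2m^{-1-\theta}$. By Lemma 1, for $1\le k,l<t^{j+J}$ and $\theta\le\frac12$,
$$\|u_k\|\le1+2\sum_{m=1}^km^{-(1+\theta)/2}\le9k^{(1-\theta)/2},\qquad \|h_l\|\le2a^{-1/2}l^{-(1+\theta)/2}.$$
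Since $\langle e_k,e_l\rangle=\langle u_k,h_l\rangle$, we obtain
$$|\langle\hat e_i,\hat e_{i'}\rangle|\le9(at^N)^{-1/2}\to0\qquad\text{whenever }i'\ge i+N .$$

Along a subsequence the Gram matrices converge. The limit is the Gram matrix of unit vectors, again denoted by $\hat e_i$, that are orthogonal whenever their indices differ by at least $N$. With $C_l=\sum_i\langle\hat e_i,\hat e_{i+l}\rangle$,
$$J+2\sum_{l=1}^{N-1}C_l\cos l\omega=\Big\|\sum_i\exp(\mathrm i\,i\omega)\,\hat e_i\Big\|^2\ge0 .$$
Hence $C_1\le J\cos\frac\pi{N+1}$ by (6). The limit of the left-hand side of (9) is $2(J-1)-2C_1$, which contradicts (8).

(ii) Put $E_k=\|u_k\|^2+2k\|e_k\|^2$. We have $\langle u_k,h_k\rangle=\|e_k\|^2$ and $\|r_k-h_k\|\le(1-a)\|h_k\|$. Lemma 1 then gives
$$E_{k+1}-E_k\le2(1-a)\|u_k\|\|h_k\|-(2k+1)a\|h_k\|^2\le\frac{c_a}{2k+1}E_k .$$
Therefore $2k\|e_k\|^2\le E_k\le\|v\|^2\exp\big(c_a(1+\frac12\log k)\big)$. ∎

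## 4 Lower bounds

We build a perceptron whose error rotates from each coordinate into the next and loses very little norm on the way. The map $T$ will preserve the coordinatewise order. It then suffices to exhibit a subsolution, and no approximation errors accumulate.

### 4.1 A switch made of two neurons

The following lemma shows that two neurons in series can approximate a step function.

**Lemma 3.** *Let $0<\varepsilon,\lambda<\frac14$. Let $s_1\colon\mathbb R\to\mathbb R$ be continuous and non-decreasing, with $s_1(0)=0$, $s_1(\varepsilon)=2$ and $s_1(-1)\ge-\lambda$. Choose $t_1\in(0,\varepsilon)$ with $s_1(t_1)=1$, and put $s_2(t)=1-s_1(t_1-t)$.*

*Then there is $P\colon[-1,1]\to[-1,1]$ such that $P(d)$ and $d-P(d)$ are non-decreasing and $P(d)<\max(d,0)$. The functions $F_1(d)=s_1(d-P(d))$ and $F_2(d)=s_2(P(d))$ satisfy $F_1-F_2\ge\lambda$ and, for $i=1,2$,*
$$-4\lambda\le F_i\le1+4\lambda,\qquad |F_i(d)|\le4\lambda\ \ (d\le0),\qquad |F_i(d)-1|\le4\lambda\ \ (d\ge2\varepsilon).$$

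*Proof.* The function $G(d,P)=s_1(d-P)-s_2(P)-\lambda(2+P)$ is continuous and strictly decreasing in $P$. It is at least $1-3\lambda$ at $P=-\varepsilon$, and negative at $P=\max(d,0)$. Let $P(d)$ be its root. The monotonicity claims follow from $G(d+s,P)\ge G(d,P)\ge G(d+s,P+s)$ for $s\ge0$.

We have $\lambda\le F_1-F_2\le3\lambda$. Since $d-P\ge-1$ and $t_1-P\ge-1$, we also have $F_1\ge-\lambda$ and $F_2\le1+\lambda$. This gives the global bounds.

If $d\le0$, then $P<0$ and so $F_2\le0$. If $d\ge2\varepsilon$, then $F_1<2$ forces $d-P<\varepsilon$, so $P>t_1$ and $F_2\ge1$. The remaining bounds follow. ∎

### 4.2 A slowly contracting spiral

Let $\mu_0\le\mu_1\le\dots$ be a sequence with $\mu_0$ above a sufficiently large absolute constant, and put
$$\varepsilon_j=\mu_j^{-4},\qquad \lambda_{j-1}=\mu_j^{-3}\exp(-\pi\mu_j),\qquad \kappa_j=\frac{1+8/\log\mu_j}{\mu_j(1-3\mu_j^{-2})}.$$
We call the interval $[j\pi/2,(j+1)\pi/2)$ *stage $j$*. For $\psi$ in stage $j$, define a strength $M$ and a radius $\rho$ by
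$$M(\psi)=M_j\exp\big(-\mu_j(\psi-j\pi/2)\big),\qquad \rho(\psi)=\rho_j\exp\big(-\kappa_j(\psi-j\pi/2)\big),$$
where $M_{-1}=M_0=\rho_0=1$ and
$$M_{j+1}=M_j\exp(-\pi\mu_j/2),\qquad \rho_{j+1}=\rho_j\exp\big(-\kappa_j(\pi/2+1/\mu_j)\big).$$
Thus $M$ is continuous, while $\rho$ drops slightly at the end of each stage. Since $\mu_0$ is large, $\kappa_j\le\frac14$ and $\rho_{j+1}\ge\rho_j/2$.

**Proposition 1.** *Let $\sigma\colon\mathbb R\to\mathbb R$ be non-decreasing and 1-Lipschitz, with $\sigma'(z_*)>0$ at some point $z_*$. Suppose that there are $H>0$, $z_j\in\mathbb R$ and $\ell_j\ge1$ with*
$$\sigma(z_j+\varepsilon_j\ell_j)-\sigma(z_j)=2H,\qquad \sigma(z_j)-\sigma(z_j-\ell_j)\le\lambda_jH, \tag{10}$$
$$\sum_{j\ge0}\frac{M_{j-1}(|z_j|+\ell_j)^2}{\rho_j\lambda_j\varepsilon_j}<\infty. \tag{11}$$
*Then there are a perceptron with Hilbert–Schmidt $W$ and an $x^\dagger$ satisfying (SC), (2) and $\|x^\dagger\|^2\le1+\lambda_0$, with the following property. For some orthonormal sequence $(\phi_j)$ and some indices $j=j(k)\to\infty$,*
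$$\langle e_k,\phi_j\rangle^2+\langle e_k,\phi_{j+1}\rangle^2\ge\rho_{j+1}^2,\qquad\text{and}\qquad k\ge\rho_j/M_{j-1}\ \text{ if }j\ge1. \tag{12}$$

*Proof.* **Step 1: the perceptron.** Divide stage $j$ into $\lceil2/\varepsilon_j\rceil$ equal cells. For a cell $I$ of stage $j$, write its midpoint as $\bar\varphi_I=j\pi/2+\varphi_I$, and put
$$m_I=\int_I(-M'),\qquad w_I=\frac{m_I\lambda_j}{2M_{j-1}} .$$
The space $X$ consists of the families $e=((\eta_j)_{j\ge0},(\xi_I)_I)$ with finite norm $\|e\|^2=\sum\eta_j^2+\sum w_I\xi_I^2$. The vector $\phi_j$ is the unit vector of the coordinate $\eta_j$.

For $I$ in stage $j$, set $A_I=\eta_j\sin\varphi_I$ and $D_I=\eta_{j+1}\cos\varphi_I$. Apply Lemma 3 to $s_1(t)=(\sigma(z_j+\ell_jt)-\sigma(z_j))/H$, with parameters $\varepsilon_j$ and $\lambda_j$. Below, $s_i,t_1,P,F_i$ always refer to the stage of the cell in question.

Each cell has two neurons of measure $2\tau\rho_jm_I/(\ell_jH)$, where $\tau\in(0,1]$ is chosen below. Their pre-activations $z^\dagger+We$ are
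$$z_j+\ell_j\frac{A_I-\xi_I}{2\rho_j}\qquad\text{and}\qquad z_j+\ell_jt_1-\ell_j\frac{\xi_I-D_I}{2\rho_j}.$$
We also add finitely many *probe* neurons of measure $\tau c_*$. Their pre-activations are $z_*+\eta_0$ and $z_*+\xi_I$ for $I$ in stage $0$. Here $c_*>0$ is at most $\mu_0^{-3}M_1$, and at most $w_I/3$ for these cells.

A cell of stage $j$ contributes at most $\tau\ell_j(m_I+m_I/w_I)/(\rho_jH)$ to $\|W\|_{\mathrm{HS}}^2$. By (11), the measure $\nu$ is finite, $z^\dagger\in Y$ and $\|W\|_{\mathrm{HS}}^2=O(\tau)$. Also by (11), the sequence $\mu_j^3M_j/\rho_{j+1}$ is bounded. We fix $\tau$ so small that $\|W\|\le1$ and $\tau M_j/\rho_{j+1}\le\mu_j^{-3}$ for all $j$.

Write $S_1=s_1((A_I-\xi_I)/(2\rho_j))$ and $S_2=s_2((\xi_I-D_I)/(2\rho_j))$. The contribution of the cell $I$ to $Te-e$ is
$$-\tau m_I\sin\varphi_I\,S_1\ \text{ in }\eta_j,\qquad \tau m_I\cos\varphi_I\,S_2\ \text{ in }\eta_{j+1},\qquad \frac{\tau m_I}{w_I}(S_1-S_2)\ \text{ in }\xi_I. \tag{13}$$
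A probe affects only its own coordinate. Thus each coordinate of $Te$ depends on finitely many coordinates of $e$, and is non-decreasing in all the others. It is also non-decreasing in its own coordinate, because $I-T$ is 1-Lipschitz. Hence $T$ extends to arbitrary families, preserves the coordinatewise order and fixes $0$.

**Step 2: the subsolution.** Let $\gamma_i(\psi)=\cos(\psi-i\pi/2)$ for $|\psi-i\pi/2|\le\pi/2$, and $\gamma_i(\psi)=0$ otherwise. Define the family $\underline e(\psi)$ by
$$\eta_i=\rho(\psi)\gamma_i(\psi),\qquad \xi_I=D_I+2\rho_jP(d_I),\qquad d_I=\frac{A_I-D_I}{2\rho_j}\quad(I\text{ in stage }j).$$
The numbers $A_I,D_I$ vanish before stage $j-1$, so they lie in $[0,2\rho_j]$ and $|d_I|\le1$. At $\underline e(\psi)$ we have $S_i=F_i(d_I)$.

Put $e_0=\max(\underline e(0),0)$, $x^\dagger=-e_0$ and $b=z^\dagger-Wx^\dagger$. Since $P(d)<\max(d,0)$, the vector $e_0$ is supported on the probed coordinates, and its entries are at most one. Hence $\|x^\dagger\|^2\le1+\lambda_0$, and (SC) holds with $v$ supported on the probes. Condition (2) follows because $\sigma'(z_*)>0$ and monotonicity give $|\sigma(z_*+t)-\sigma(z_*)|\ge c|t|$ on bounded sets, with $c>0$.

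For $\psi$ in stage $j$, abbreviate $\mu=\mu_j$ and $\kappa=\kappa_j$, and define
$$\Delta=\tau(1-3\mu^{-2})\frac{M(\psi)}{\rho(\psi)}\le\mu^{-3},\qquad \psi'=\min\{\psi+\Delta,(j+1)\pi/2\}.$$
Steps 3–5 prove that
$$\underline e(\psi')\le\max\{T\underline e(\psi),0\}. \tag{14}$$

**Step 3: the increment of $\eta_i$.** It suffices to consider $i$ with $\gamma_i(\psi')>0$, so $i\in\{j,j+1\}$. Put $\omega=\psi-i\pi/2$. Either $\psi'=\psi+\Delta$, or $i=j+1$ and $\sin\omega\le0$. In both cases, concavity of the cosine gives $\gamma_i(\psi')\le\cos\omega-\Delta\sin\omega$.

The drop in $\rho$ at the end of a stage ensures $\rho(\psi')\le\rho(\psi)\exp(-\kappa\Delta)$. The increment of $\eta_i$ is therefore at most $\rho(\psi)\Delta(-\sin\omega-\kappa\cos\omega+\Delta)$. This gives
$$\frac{\eta_i(\psi')-\eta_i(\psi)}{\tau M(\psi)}\le-(1-3\mu^{-2})\sin\omega-\frac{1+8/\log\mu}{\mu}\cos\omega+\mu^{-3}. \tag{15}$$
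In particular, no coordinate $\eta_i$ increases by more than $\tau M(\psi)$.

**Step 4: the action of $T$ on $\eta_i$.** By (13), the cells change $\eta_i$ by $\tau\sum_Im_I\gamma_i'(\bar\varphi_I)F_I$. The sum runs over stages $i-1$ and $i$, where $F_I$ is $F_2(d_I)$ and $F_1(d_I)$, respectively. There are three cases.

- In stage $j-1$ we have $d_I\le0$.
- In stage $j$ we have $d_I=\rho(\psi)\sin(\bar\varphi_I-\psi)/(2\rho_j)$. This is non-positive if $\bar\varphi_I\le\psi$, and at least $2\varepsilon_j$ if $\bar\varphi_I\ge\psi+16\varepsilon_j$.
- In stage $j+1$ we have $\gamma_i'(\bar\varphi_I)\le0$ and $F_I\le1+4\lambda_{j+1}$.

Call a cell of stage $j$ exceptional if $|\bar\varphi_I-\psi|\le16\varepsilon_j$. Every other cell lies on one side of $\psi$ and, by Lemma 3, satisfies
$$\gamma_i'(\bar\varphi_I)F_I\ge\gamma_i'(\bar\varphi_I)\mathbf 1_{\bar\varphi_I>\psi}-4\lambda_{j-1}.$$

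We now replace the sum by an integral. Each of the following errors is $O(\mu^{-3})M(\psi)$, with an absolute constant.

- The cells involved have total mass at most $M_{j-1}$, and $\lambda_{j-1}M_{j-1}\le\mu^{-3}M_{j+1}$.
- The exceptional cells have mass $O(\varepsilon_j\mu)M(\psi)$.
- On each cell to the right of $\psi$, the function $\gamma_i'$ varies by at most $\varepsilon_j$.
- A probe contributes only if $i=j=0$, and then at most $c_*\le\mu^{-3}M_1$.

Let $S\ge0$ be a random variable with $\mathbb P(S>s)=M(\psi+s)/M(\psi)$. We have shown that $T$ changes $\eta_i$ by at least
$$\tau M(\psi)\big(\mathbb E\,\gamma_i'(\psi+S)-O(\mu^{-3})\big). \tag{16}$$
Since $\mathbb P(S>s)\le\exp(-\mu s)$, we have $\mathbb ES\le1/\mu$ and $\mathbb ES^2\le2/\mu^2$.

Taylor's formula for the sine at $\omega$, evaluated at $\min(\omega+s,\pi/2)$, gives for almost all $s\ge0$
$$\gamma_i'(\psi+s)\ge-\sin\omega-s\cos\omega-\tfrac12s^2+\mathbf 1_{s>\pi/2-\omega}.$$
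Compare (15) and (16), and bound the terms $O(\mu^{-3})$ by $\mu^{-2}$. It remains to verify
$$-\frac{3\sin\omega}{\mu^2}+\frac{8\cos\omega}{\mu\log\mu}+\mathbb P(S>\pi/2-\omega)\ge\frac2{\mu^2}.$$

If $\omega<0$, the first two terms sum to at least $3\mu^{-2}(|\sin\omega|+\cos\omega)\ge3\mu^{-2}$.

If $\omega\ge0$, then $i=j$, and the probability equals $\exp(-\mu s)$ with $s=\pi/2-\omega$. For $s\le\mu^{-1}\log\mu$ it is at least $1/\mu\ge5\mu^{-2}$. For larger $s$ we have $\cos\omega\ge2s/\pi$, so the second term is at least $16/(\pi\mu^2)>5\mu^{-2}$. In both cases the inequality holds.

**Step 5: the coordinates $\xi_I$.** Let $I$ lie in stage $j'$. We have
$$\xi_I=D_I+2\rho_{j'}P(d_I)=A_I-2\rho_{j'}(d_I-P(d_I)).$$
Use the first formula if $d_I$ decreases and the second if it increases. This shows that $\xi_I$ increases by no more than $A_I$ or $D_I$ does.

If $j<j'-1$, the increase is zero. Otherwise it is at most $\tau M(\psi)\le\tau M_{j'-1}$, by Step 3. On the other hand, the cell $I$ raises $\xi_I$ by at least $\tau m_I\lambda_{j'}/w_I=2\tau M_{j'-1}$. A probe is present only if $j'=0$, and lowers $\xi_I$ by at most $3\tau c_*/w_I\le\tau M_{-1}$. This completes the proof of (14).

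**Step 6: conclusion.** Put $\psi_0=0$ and $\psi_{k+1}=\psi_k'$. Since $T$ preserves order and fixes $0$, induction with (14) gives $e_k\ge\max\{\underline e(\psi_k),0\}$.

Let $j(k)$ be the stage of $\psi_k$. It tends to infinity, because $\Delta$ is bounded below on each stage. The first inequality in (12) follows from $\gamma_j^2+\gamma_{j+1}^2=1$ on stage $j$. The second holds because stage $j-1$ is crossed in steps of length at most $M_{j-1}/\rho_j$. ∎

### 4.3 Small slopes and saturating activations

A constant sequence $\mu_j$ matches the exponent of Theorem 2(i).

**Theorem 3.** *For every sufficiently small $a>0$, there are a perceptron with activation $\sigma_a$ and Hilbert–Schmidt $W$, an $x^\dagger$ satisfying (SC), and $c>0$, such that*
$$\|x_k-x^\dagger\|^2\ge c\,k^{-\theta}\quad(k\ge1),\qquad\text{where }\ \theta=\frac{2\pi^2+o(1)}{\log^2(1/a)}\ \text{ as }a\to0 .$$

*Proof.* Take $\mu_j=\mu$, where $a=\frac12\mu^{-7}\exp(-\pi\mu)$. Then $\mu=(1+o(1))\log(1/a)/\pi$. Condition (10) holds with $H=1$, $z_j=0$ and $\ell_j=2/\varepsilon_j$, since $a\ell_j=\lambda_j$.

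We have $M_j=\exp(-j\pi\mu/2)$ and $\rho_j=\exp(-j\bar\kappa)$, with $\bar\kappa=(1+o(1))\pi/(2\mu)$. Hence (11) is a convergent geometric series. Eliminating $j$ from (12) gives the claim with
$$\theta=\frac{2\bar\kappa}{\pi\mu/2-\bar\kappa}=\frac{2+o(1)}{\mu^2}.\qquad ∎$$

If the activation saturates, $\mu_j$ can grow so quickly that the total loss of radius is small.

**Theorem 4.** *Let $\sigma\colon\mathbb R\to\mathbb R$ be non-constant, non-decreasing and 1-Lipschitz. Suppose that $\sigma(-\infty)$ is finite and that $\sigma(z)-\sigma(-\infty)=O(|z|^{-c})$ as $z\to-\infty$, for some $c>0$.*

*For every $\epsilon\in(0,1)$ there are a perceptron with Hilbert–Schmidt $W$ and an $x^\dagger\ne0$ satisfying (SC) such that the variational method of Remark 1 has error $O(\sqrt\delta)$, whereas*
$$\|x_k-x^\dagger\|\ge(1-\epsilon)\|x^\dagger\|\qquad\text{for all }k .$$
*Moreover, $(x_k)$ has no norm-convergent subsequence.*

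*Proof.* Take $\mu_j=(j+j_0)^2$ with $j_0$ large. Choose $z_*$ with $\sigma'(z_*)>0$, and put $H=(\sigma(z_*)-\sigma(-\infty))/4$.

By the decay assumption, there are $z_j<z_*$ with $\sigma(z_j)-\sigma(-\infty)\le\lambda_jH$ and $|z_j|\le\exp(O(\mu_{j+1}))$. The intermediate value theorem then gives $\ell_j$ satisfying (10), with $2H\le\varepsilon_j\ell_j\le z_*-z_j$. In particular $\ell_j\ge1$.

In (11), $M_{j-1}$ decays like the exponential of a negative multiple of $j^3$, while the other factors are $\exp(O(j^2))$. Hence Proposition 1 applies. As $j_0\to\infty$, we have $\lambda_0\to0$ and $\sum_j\kappa_j\to0$, so $\inf_j\rho_j\to1$. The claims follow from (12) and Remark 1. ∎

This covers ReLU, softplus, ELU, sigmoid and tanh. Exact data are admissible at every noise level, so no stopping rule makes (1) a norm-convergent regularisation in these examples.

### 4.4 Arbitrary slopes

The spiral requires $a$ to be small. A second example, based on Riesz products, works for every $a\in(0,1)$. Define
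$$K=\sum_{i\in\mathbb Z}(4/3)^{|i|}\,2^{-i}\exp(-a4^{-i-1}).$$
Then $1\le K<\infty$, and $K$ is bounded for $a\in[\frac12,1)$.

**Theorem 5.** *For $a\in(0,1)$ and $p=(1-a)/(3000K^2)$, we have $\theta(a)\le1-p^2/3$.*

*Proof.* Put $q=\sqrt{1-p^2}\ge\frac34$. Let $\nu$ be the law of independent uniform signs $\chi_1,\chi_2,\dots$, and define
$$U_0=1,\qquad U_j=U_{j-1}(q+p\chi_j)>0,\qquad \phi_j=U_{j-1}(p-q\chi_j).$$
The $\phi_j$ are orthonormal, $\|U_j\|=1$, and $\mathbb E[\phi_iU_j]=0$ for $i\le j$. Moreover,
$$\mathbb E\phi_j=pq^{j-1},\qquad 1=\sum_{j\le n}pq^{j-1}\phi_j+q^nU_n. \tag{17}$$
Let $X=\ell^2$, and let $W$ map the $j$-th unit vector to $2^{-j}\phi_j$. Take $v=2\phi_1$, so that $x^\dagger=W^*v$ is the first unit vector, and put $b=-Wx^\dagger$. Then $r_k=\sigma_a(h_k)$.

Write $q=4^{-\epsilon}$, so that $\epsilon\ge p^2/3$. Suppose for a contradiction that $\|e_k\|^2=O(k^{-1+\epsilon})$.

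**The sum of the means of the residuals is negative.** By (4), $\|r_k\|=O(k^{-1+\epsilon/2})$, and hence $\|u_k\|=O(k^{\epsilon/2})$. The numbers $G_n=(2q)^n\|e_{4^n}\|$ decay geometrically, so $\Gamma=\sum_{n\ge0}G_n$ is finite.

The inner product $\langle u_k,\phi_j\rangle$ is $2^j$ times the $j$-th coordinate of $e_k$. Therefore (17) gives $|\mathbb Eu_{4^n}|\le O(G_n)+q^n\|u_{4^n}\|\to0$. Consequently,
$$\lim_{n\to\infty}\sum_{k<4^n}\mathbb Er_k=-\mathbb Ev=-2p<0. \tag{18}$$

**Only a few modes are active at a time.** Let $\Pi_j$ be the projection onto the first $j$ coordinates. If $\Pi_je=0$, then $We=U_jF$ for a function $F$ of $\chi_{j+1},\chi_{j+2},\dots$. Hence $\sigma_a(We)=U_j\sigma_a(F)$ is orthogonal to $\phi_1,\dots,\phi_j$, and $\Pi_jTe=0$.

For general $e$, we apply (5) with $e'=e-\Pi_je$ and $\zeta=0$, and obtain
$$\|\Pi_jTe\|^2\le(1-a4^{-j})\|\Pi_je\|^2 .$$
Write $h_k=\sum_jh_{k,j}\phi_j$, and let $4^n\le k<4^{n+1}$ with $n\ge1$. Then
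$$|h_{k,j}|\le2^{-j}\exp(-a4^{n-1-j})\,\|e_{4^{n-1}}\| .$$
By the definition of $K$,
$$\sum_jq^j|h_{k,j}|\le2K4^{-n}G_{n-1},\qquad \sum_jq^{-j}|h_{k,j}|\le2K(2q)^{-2n}G_{n-1}. \tag{19}$$
In particular $|\mathbb Eh_k|\le3pK4^{-n}G_{n-1}$. For $k\le3$ we have $|\mathbb Eh_k|\le p$.

Since $\|W\|^2=\frac14$, we have $\|e_{k+1}\|\ge\frac34\|e_k\|$. Thus $G_0\ge\frac34$ and $2G_1\ge G_0$. Summing the bounds on the means gives
$$\sum_{k\ge0}|\mathbb Eh_k|\le15pK\Gamma. \tag{20}$$

**The absolute values are much larger than the means.** A direct computation gives
$$\mathbb E[\chi_jh_k]=-q^jh_{k,j}+p^2\sum_{i>j}q^{i-2}h_{k,i}.$$
By (19), $\sup_jq^j|h_{k,j}|\le\mathbb E|h_k|+4p^2K4^{-n}G_{n-1}$. We combine this with
$$\|e_k\|^2-\|e_{k+1}\|^2\le2\|h_k\|^2\le2\Big(\sup_jq^j|h_{k,j}|\Big)\sum_jq^{-j}|h_{k,j}| .$$
Summing over $4^n\le k<4^{n+1}$, and writing $Z_n$ for the sum of $\mathbb E|h_k|$ over this range, we obtain
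$$G_n^2-(2q)^{-2}G_{n+1}^2\le4KG_{n-1}\big(Z_n+12p^2KG_{n-1}\big).$$
Taking square roots, and using $2\sqrt{st}\le s/12+12t$ and $7pK\le\frac1{12}$, gives
$$G_n\le\tfrac23G_{n+1}+\tfrac16G_{n-1}+12KZ_n .$$
Sum over $n\ge1$. Since $G_1+\frac13\sum_{n\ge2}G_n\ge\Gamma/3$, we find $\sum_nZ_n\ge\Gamma/(72K)$.

Finally, $r_k=\frac{1+a}2h_k+\frac{1-a}2|h_k|$. Together with (20), this shows that the limit in (18) is at least
$$\Gamma\Big(\frac{1-a}{144K}-15pK\Big)>0,$$
which is a contradiction. ∎

*Proof of Theorem 1.* Theorems 2(i) and 3 give $\theta(a)\log^2(1/a)\to2\pi^2$. The activation $\sigma_a$ is $a'$-strongly monotone for every $a'\le a$, so Theorem 2(i) also gives $\theta(a)>0$ for all $a$. Theorems 2(ii) and 5 give
$$\frac{p^2}3\le1-\theta(a)\le\frac{(1-a)^2}{2a}.$$
All claims now follow from Lemma 2, which yields $\frac12-\beta(a)=\frac{1-\theta(a)}{2(1+\theta(a))}$. ∎

**Remark 2 (finite dimensions).** The examples are infinite-dimensional, but they also limit estimates for matrices. Replace $W$, $b$ and $x^\dagger$ by $W_n=Q_nW\Pi_n$, $Q_nb$ and $W_n^*v$. Here $\Pi_n$ are finite-rank orthogonal projections and $Q_n$ are conditional expectations onto finite partitions, both converging strongly to the identity.

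For each fixed $k$, the iterates converge to those of the original example. Since $\sigma_a$ is positively homogeneous, the measures of the neurons can be absorbed into weights and biases. Hence Theorems 3 and 5 restrict the exponent in every estimate $\|x_k-x^\dagger\|^2\le C\|v\|^2k^{-\theta}$ that holds for leaky ReLU perceptrons $\mathbb R^n\to\mathbb R^m$ with $\|W\|\le1$ and with $C$ depending only on $a$ and $\theta$.

## 5 Conclusions & Outlook

Under the same source condition and with the same convex loss, variational and iterative regularisation of perceptrons have different worst-case rates. For the leaky ReLU, the variational exponent is $\frac12$ for every positive slope. The Landweber exponent is strictly smaller for all $a\in(0,1)$, and it vanishes like $2\pi^2/\log^2(1/a)$. Among $a$-strongly monotone proximal maps, the leaky ReLU is asymptotically a worst case.

These are worst-case statements about specially constructed weights and about the iteration (1). We do not determine $\beta(a)$ at a fixed slope such as $a=0.01$. It also remains open how the exponent changes for accelerated iterations, and for linearised Bregman iterations with non-quadratic regularisers such as the total variation.
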